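# The Price of Unbiased Gradient Estimation in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest known methods for nonconvex finite sums use biased gradient estimators. Their cost scales as $n^{1/2}$ in the number of components, while the best known unbiased methods scale as $n^{2/3}$. This paper shows that the gap is caused by unbiasedness itself. We consider gradient methods with a preset learning rate schedule and the usual random-iterate guarantee. The estimator may be nonlinear, use unlimited memory and query any component anywhere, subject to a mild limit on its noise along directions in which all components agree. We determine the optimal cost, up to universal constants, at every bias level $\beta$ below a universal constant. When the variance bound is large, the factor in $n$ is $\min\{n^{2/3},\sqrt{n/\beta}\}$. Thus SVRG is optimal among unbiased estimators, bias below $n^{-1/3}$ does not help, and the factor $\sqrt n$ requires a constant bias level. The hard instances are two-dimensional.

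## 1 Introduction

Many learning tasks lead to the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $L$-smooth and possibly nonconvex, and $f(0)-\inf f\le\Delta$. The goal is a point with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$. Cost is measured in calls to the Incremental First-order Oracle (IFO), which maps $(i,x)$ to $(f_i(x),\nabla f_i(x))$. We write $K=L\Delta/\varepsilon$. SGD, SVRG and SPIDER all have the form of Alg. 1 and differ in how they estimate the gradient.

---

**Algorithm 1:** Gradient method $(T,\{\eta_t\},\text{estimator})$

**Input:** Deterministic learning rates $\eta_0,\dots,\eta_{T-1}\in(0,1/L]$ with sum $H$.

1. Set $x_0=0$.
2. **for** $t=0$ **to** $T-1$ **do**
3. &emsp;Make any IFO calls, and compute $v_t$ from all answers so far and private randomness.
4. &emsp;$x_{t+1}=x_t-\eta_tv_t$.

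**Output:** $x_a$, where $a$ is drawn independently with $\Pr(a=t)=\eta_t/H$.

---

Bi and Gunn [2019] argue that unbiased estimation is expensive, and that tuning between biased and unbiased versions of SVRG accelerates convergence. They state a complexity of $\mathcal O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$. Their proposal raises three questions. Firstly, is unbiasedness really expensive, or have we just not found the right unbiased estimator? Secondly, how much can a given amount of bias save? Thirdly, can an integrated estimator beat both of the standard kinds at the same bias? We answer these questions with matching bounds, summarized in Table 1.

Table 1: Optimal IFO complexity for large $n$ and $\sigma^2\ge n\varepsilon$, where $\sigma^2$ bounds the variance of the component gradients. The first two rows use the model of Section 2. The last row has no variance bound.

| Bias level | IFO calls | Attained by | Lower bound |
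|---|---|---|---|
| $0\le\beta\le n^{-1/3}$ | $\Theta(n+n^{2/3}K)$ | SVRG | **This paper** |
| $n^{-1/3}\le\beta\le c_0$ | $\Theta(n+\sqrt{n/\beta}\,K)$ | SPIDER with larger batches | **This paper** |
| Any IFO algorithm | $\Theta(n+\sqrt n\,K)$ | SPIDER, PAGE | [Peng *et al.*, 2026] |

**Contributions** Our results are as follows.

- We prove that the better of SGD and SVRG is optimal among unbiased estimators in our model. We know of no earlier bound that separates unbiased estimators as a class from biased ones for Eq. 1.
- We determine the trade-off between bias and cost jointly in $n,L,\Delta,\sigma,\varepsilon$ and $\beta$, with no logarithmic gaps (Theorem 4).
- We cover both bounded variance and the bounded-gradient setting of Bi and Gunn.
- We show that the mean-square criterion is essential. For constant-probability guarantees, unbiasedness is almost free.

## 2 Preliminaries

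Let $\mathcal F^{\rm var}$ contain the instances of Eq. 1 with $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. Let $\mathcal F^{\rm bd}$ be the subclass with $\|\nabla f_i(x)\|\le\sigma$ for all $i,x$.

A *method* is an instance of Alg. 1, which may depend on all the problem parameters. We require $v_t$ to be square-integrable. A method for $\mathcal F^{\rm bd}$ must also satisfy $\|v_t\|\le3\sigma$, as SVRG does. Section 5 shows that some such bound is needed.

**Definition 1.** *A method is $\varepsilon$-accurate on a class if $\mathbb E\|\nabla f(x_a)\|^2\le\varepsilon$ on every instance. Its cost is the supremum, over instances, of its expected number of IFO calls.*

Fix an instance. Let $(\mathcal G_t)$ be any filtration for which $v_0,\dots,v_{t-1}$ are $\mathcal G_t$-measurable, and let $\mathbb E_t$ denote conditioning on $\mathcal G_t$. The full history is the usual choice, but our lower bounds hold for every choice. The *bias* and the *noise* are

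$$b_t=\mathbb E_tv_t-\nabla f(x_t),\qquad e_t=v_t-\mathbb E_tv_t .$$

The standard descent argument gives

$$\mathbb E\|\nabla f(x_a)\|^2\le\frac1H\Big(2\Delta+\sum_t\eta_t\mathbb E\|b_t\|^2+L\sum_t\eta_t^2\mathbb E\|e_t\|^2\Big).\tag{2}$$

We measure bias by comparing the second term with the first.

**Definition 2.** *A method has bias level $\beta$ if $\sum_t\eta_t\mathbb E\|b_t\|^2\le\beta\Delta$ on every instance. It is unbiased if $\beta=0$.*

For the usual horizon $H\asymp\Delta/\varepsilon$, this allows a mean squared bias of order $\beta\varepsilon$.

**Definition 3.** *A unit vector $w$ is a common direction of an instance if $\langle w,\nabla f_i(x)\rangle=\langle w,\nabla f(x)\rangle$ for all $i,x$. A method has idle noise level $\nu$ if, for every instance and every common direction,*

$$L\sum_t\eta_t^2\,\mathbb E\langle w,e_t\rangle^2\le\nu\varepsilon H.$$

Along a common direction, one call gives the exact derivative, so there is nothing to estimate. SGD, SVRG, SARAH, SPIDER and PAGE with uniform sampling have $\nu=0$ for all parameter choices. Any method whose noise term in Eq. 2 is $\mathcal O(\varepsilon)$ has $\nu=\mathcal O(1)$. Our theorem allows $\nu$ to be polynomially large. Definition 3 does not restrict noise in other directions.

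Put

$$s=\sigma^2/\varepsilon,\qquad N=\min\{n,s/\beta\},$$

where division by $\beta=0$ gives $+\infty$. Replacing $f_i(x)$ by $(L/\varepsilon)f_i(\sqrt\varepsilon x/L)$, $v_t$ by $v_t/\sqrt\varepsilon$ and $\eta_t$ by $L\eta_t$ preserves $K,s,\beta,\nu$. **All proofs therefore take $L=\varepsilon=1$, $\Delta=K$ and $\sigma^2=s$.**

The following upper bounds use the standard analyses of SGD [Ghadimi and Lan, 2013], SVRG [Reddi *et al.*, 2016] and SPIDER [Fang *et al.*, 2018]. We include a proof to keep track of the bias.

**Theorem 1.** *Let $K,s\ge1$ and $0\le\beta\le1$. On either class there is an $\varepsilon$-accurate method with bias level $\beta$, idle noise level $1$ and cost $\mathcal O(\Gamma)$, where*

$$\Gamma:=\min\Big\{sK,\ \ n+n^{2/3}K,\ \ N+\sqrt{N/\beta}\,K\Big\}.$$

*Proof.* Take $\eta_t=1/2$ and $T=\lceil8K\rceil$. Write $d_t=v_t-\nabla f(x_t)$, $\mathcal E=\sum_t\mathbb E\|d_t\|^2$ and $\mathcal S=\sum_t\mathbb E\|v_t\|^2$. Smoothness gives

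$$f(x_{t+1})\le f(x_t)-\tfrac14\|\nabla f(x_t)\|^2-\tfrac18\|v_t\|^2+\tfrac14\|d_t\|^2,$$

so $\sum_t\mathbb E\|\nabla f(x_t)\|^2+\mathcal S/2\le4K+\mathcal E$. Suppose that

$$\mathcal E\le\rho(T+\mathcal S)\quad\text{for some }\rho\le1/8.\tag{3}$$

Since $\mathcal S\le T+2\mathcal E$, we get $\mathcal E\le4\rho T$, and the method is accurate. Also $\mathbb E\|d_t\|^2=\mathbb E\|b_t\|^2+\mathbb E\|e_t\|^2$, so it has idle noise level $1$ and bias level $18\rho$. We now give three estimators satisfying Eq. 3. All batches are sampled uniformly with replacement.

*SGD.* Batches of size $\lceil8s\rceil$ give $\mathcal E\le T/8$. This estimator is unbiased and costs $\mathcal O(sK)$.

*SVRG.* Every $m=\lceil n^{1/3}\rceil$ steps, set $\tilde x=x_t$ and compute $\nabla f(\tilde x)$. Let $v_t$ be $\nabla f(\tilde x)$ plus the average of $\nabla f_i(x_t)-\nabla f_i(\tilde x)$ over $B=2m^2$ samples. Then $\mathbb E\|d_t\|^2\le\mathbb E\|x_t-\tilde x\|^2/B$, so $\mathcal E\le m^2\mathcal S/(4B)=\mathcal S/8$. This estimator is unbiased and costs $\mathcal O(n+n^{2/3}K)$.

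*SPIDER.* For $\beta>0$, let $\rho=\beta/18$, $m=\lceil\sqrt{N\beta}\rceil$ and $B=\lceil m/\rho\rceil$. Every $m$ steps, restart with a batch of size $\lceil s/\rho\rceil$ or the full gradient, whichever is cheaper. At other steps, add to $v_{t-1}$ the average of $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$ over $B$ samples. On $\mathcal F^{\rm bd}$, project the result onto the ball of radius $\sigma$, which cannot increase $\|d_t\|$.

At a restart $\mathbb E\|d_t\|^2\le\rho$. Otherwise $\mathbb E\|d_t\|^2\le\mathbb E\|d_{t-1}\|^2+\mathbb E\|v_{t-1}\|^2/(4B)$. This gives Eq. 3. Restarts cost $\mathcal O(N+NK/m)$ in total. Other steps occur only if $m\ge2$, in which case $B=\mathcal O(\sqrt{N/\beta})$. The total cost is $\mathcal O(N+\sqrt{N/\beta}\,K)$.

All three estimators satisfy $\|v_t\|\le3\sigma$ on $\mathcal F^{\rm bd}$. □

## 3 Related works

The $n^{2/3}$ rate of nonconvex SVRG is due to Reddi *et al.* [2016] and Allen-Zhu and Hazan [2016]. The former also combine it with the SGD rate in their MSVRG method. The recursive estimator of SARAH [Nguyen *et al.*, 2017] is biased, and leads to the $\sqrt n$ rates of SPIDER and PAGE [Fang *et al.*, 2018; Li *et al.*, 2021]. Bi and Gunn [2019] and Driggs *et al.* [2022] study the benefit of bias through upper bounds.

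Lower bounds of order $\sqrt nK$ were first proved under mean-squared smoothness [Fang *et al.*, 2018; Zhou and Gu, 2019]. Peng *et al.* [2026] recently obtained $\Omega(n+\sqrt nK)$ under individual smoothness for all randomized IFO algorithms. These bounds are attained by biased methods, so they cannot detect a price for unbiasedness. Shyam and Bullins [2026] prove lower bounds when the *oracle* is biased. Our oracle is exact, and bias is a resource that the method chooses to use.

The closest work in spirit is that of Drori and Shamir [2020], who bound SGD from below using constant slopes and the noise floor on quadratics. We borrow both ingredients. In their setting the adversary chooses the noise, whereas here the method designs its own estimator. Reducing optimization to testing coins is standard [Agarwal *et al.*, 2012], and sign tables with fixed column sums appear in Peng *et al.* [2026]. Variance lower bounds for unbiased estimators of a finite population total go back to Godambe and Joshi [1965].

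## 4 Lower bounds for estimators with limited bias

The idea is that unbiased errors average out, so an unbiased method reveals more about $f$ than optimization requires. Suppose its path takes total learning rate $q$ to cross a region. Accuracy limits its noise, so averaging its estimates there has error about $q^{-1/2}$. Smoothness lets the component gradients differ by about $q$ in the region. We can therefore hide a mean of size $q/\sqrt n$ whose sign takes $\Omega(n)$ calls to find.

At $q\asymp n^{1/3}$, averaging reveals this sign. The method must then have paid $\Omega(n)$ calls on average for each of $K/q$ regions. Bias changes the averaging error to $q^{-1/2}+\sqrt\beta$, which produces the trade-off.

Throughout this section, fix one of the two classes and an accurate method with bias level $\beta$ and idle noise level $\nu\ge1$. Assume

$$n,K,s\ge C_0,\qquad 0\le\beta\le c_0.\tag{4}$$

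The universal constants $C_0\ge256$ and $c_0,c_1\in(0,1]$ are chosen below. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Those in the error estimates do not depend on $C_0,c_0,c_1$.

All instances have two coordinates $x=(u,p)$, and superscripts denote coordinates of vectors. For real $y$, let $\bar y=y$ on $\mathcal F^{\rm var}$, and let $\bar y$ be $y$ clipped to $[-\sigma,\sigma]$ on $\mathcal F^{\rm bd}$. Define the well $P$ by $P(0)=0$ and $P'(p)=\bar p/2$.

### 4.1 Noise analysis

We first show that an accurate method must run for long enough.

**Lemma 1.** *$H>K/48$.*

*Proof.* Let $\gamma=8/K$, and let every component equal $F(u)$, where $F'(u)=\overline{\gamma u-4}$. This instance has gap $K$ and belongs to the class.

Suppose $H\le K/48$. On $\mathcal F^{\rm bd}$ we have $|u_t|\le3\sigma H$, so $|\gamma u_t-4|\le\sigma/2+4\le\sigma$ and clipping never occurs. On either class, $y_t=\mathbb EF'(u_t)$ therefore satisfies $y_{t+1}=(1-\gamma\eta_t)y_t-\gamma\eta_t\mathbb Eb_t^u$. Hence, for every $t$,

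$$|y_t|\ge4(1-\gamma H)-\gamma\sqrt{\beta KH}\ge\frac{10}3-\frac8{\sqrt{48}}>2.$$

By Jensen's inequality this contradicts accuracy. □

Let $H_t=\sum_{j<t}\eta_j$, and let $\tau$ be the largest index with $H_\tau\le H/2$. Since $H\ge4$ and $\eta_t\le1$, we have $H_\tau\ge H/4$. For a coordinate $z\in\{u,p\}$, put

$$V_z=\sum_{t<\tau}\eta_t^2\,\mathbb E(e_t^z)^2.$$

The next lemma is a partial converse of Eq. 2: across a well, accuracy forces the noise to be small.

**Lemma 2.** *If an instance in the class satisfies $|\partial_pf-P'(p)|\le1$ everywhere, then $\sum_{t<T}\eta_t\mathbb E\bar p_t^{\,2}\le16H$ and $V_p\lesssim H$.*

*Proof.* The first claim follows from accuracy and $\bar p^{\,2}\le8(\partial_pf)^2+8$. By Lemma 1 we also have

$$\sum_t\eta_t\mathbb E(\mathbb E_tv_t^p)^2\le2H+2\beta K\le98H.$$

Let $\Psi(p)=p^2/2$ on $\mathcal F^{\rm var}$, and $\Psi(p)=16\sigma^2(1-\cos\frac p{4\sigma})$ on $\mathcal F^{\rm bd}$. In both cases $0\le\Psi(p)\le32\bar p^{\,2}$ and $|\Psi'(p)|\le4|\bar p|$. With $\delta_t=-\eta_tv_t^p$, we claim that

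$$\Psi(p_{t+1})-\Psi(p_t)\ge\Psi'(p_t)\delta_t+\tfrac14\delta_t^2-7\eta_t\bar p_t^{\,2}.\tag{5}$$

This is immediate on $\mathcal F^{\rm var}$. On $\mathcal F^{\rm bd}$ we have $|\delta_t|\le3\eta_t\sigma$. If $|p_t|\le\sigma$, the step stays in $[-4\sigma,4\sigma]$, where $\Psi''\ge1/2$. If $|p_t|>\sigma$, use $\Psi''\ge-1$ and $\frac34\delta_t^2\le7\eta_t\sigma^2$. This proves Eq. 5.

Let $\kappa_t=1-H_t/H$. Since $\Psi(p_0)=\kappa_T=0$, summation by parts gives

$$\sum_{t<T}\kappa_{t+1}\mathbb E\big[\Psi(p_{t+1})-\Psi(p_t)\big]=\frac1H\sum_{t<T}\eta_t\mathbb E\Psi(p_t)\le512.$$

Multiply Eq. 5 by $\kappa_{t+1}$, take expectations and sum. Conditioning in the linear term and applying Cauchy–Schwarz yields

$$\tfrac14\sum_t\kappa_{t+1}\mathbb E\delta_t^2\le512+4\sqrt{16H\cdot98H}+112H\lesssim H.$$

Finally, $\kappa_{t+1}\ge1/2$ for $t<\tau$, and $\mathbb E\delta_t^2\ge\eta_t^2\mathbb E(e_t^p)^2$. □

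We will average errors over regions visited at random times, using the following bound.

**Lemma 3.** *Let $c_{t1},\dots,c_{tM}$ be $\mathcal G_t$-measurable with $\sum_k|c_{tk}|\le1$. For $z\in\{u,p\}$,*

$$\sum_{k=1}^M\mathbb E\Big|\sum_{t<\tau}\eta_tc_{tk}(b_t^z+e_t^z)\Big|\le R_z:=\sqrt{\beta KH}+\sqrt{MV_z}.$$

*Proof.* The bias terms contribute at most $\sum_t\eta_t\mathbb E|b_t^z|\le\sqrt{\beta KH}$. By orthogonality of martingale differences, the second moments of the $M$ noise sums total at most $V_z$. Cauchy–Schwarz bounds their contribution by $\sqrt{MV_z}$. □

### 4.2 Query cost analysis

Given $\theta_0\in(0,1/8]$, let $\theta$ be the least number at least $\theta_0$ for which $n(1+\theta)/2$ is an integer. Then $\theta\le\theta_0+2/n\le1/4$. Draw independent uniform signs $\zeta_1,\dots,\zeta_M$. Independently for each $k$, draw the column $(\xi_{ik})_{i\le n}$ uniformly among sign vectors with mean $\theta\zeta_k$. We need the following form of the standard coin-testing bound.

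**Lemma 4.** *Suppose a randomized procedure adaptively reads $Q$ entries of $\xi$ and outputs signs $\hat\zeta_k$ with $\frac1M\sum_k\Pr(\hat\zeta_k\ne\zeta_k)\le1/4$. Then*

$$\mathbb EQ\ge\frac M{64}\min\{n,\theta_0^{-2}\}.$$

*Proof.* We may assume that no entry is read twice. Given the transcript, the columns remain independent, each conditioned on its revealed entries. The posterior mean $\mu_k$ of $\zeta_k$ is thus a martingale that starts at zero and moves only when column $k$ is read.

Condition on a transcript in which $j\le n/4$ entries of that column have been read, with sum $S$. Given also $\zeta_k$, the next entry $X$ has mean $(n\theta\zeta_k-S)/(n-j)$, which is at most $2/3$ in absolute value. Therefore

$$\operatorname{Var}X\ge\frac59,\qquad\operatorname{Cov}(X,\zeta_k)=\frac{n\theta(1-\mu_k^2)}{n-j}\le\frac{4\theta}3.$$

Since $X$ takes two values, the new posterior mean is affine in $X$. Its increment has variance $\operatorname{Cov}(X,\zeta_k)^2/\operatorname{Var}X\le4\theta^2$.

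Let $Q_k$ count the reads in column $k$. Comparing $\mu_k$ with the martingale frozen once this count exceeds $n/4$ gives, at termination,

$$\mathbb E\mu_k^2\le4\theta^2\mathbb EQ_k+\Pr(Q_k>n/4)\le4(\theta^2+1/n)\mathbb EQ_k.$$

On the other hand,

$$M/2\le\sum_k\mathbb E\hat\zeta_k\zeta_k\le\sum_k\mathbb E|\mu_k|\le\Big(M\sum_k\mathbb E\mu_k^2\Big)^{1/2}.$$

Thus $\mathbb EQ\ge M/(16(\theta^2+1/n))$. The claim follows from $\theta^2+1/n\le2(\theta_0^2+1/n)$. □

A single hidden sign gives the start-up cost.

**Theorem 2.** *The cost of the method is $\Omega(\min\{N,sK\})$.*

*Proof.* Take $M=1$ and $f_i(u,p)=P(p)+A\xi_{i1}p$, with $0<A\le\sigma/2$ and $\alpha:=A\theta\le1$. This instance has gap $\alpha^2$, belongs to the class, and satisfies the hypothesis of Lemma 2. Each IFO call can be answered by reading one entry of $\xi$.

From the run we can compute

$$Y=\sum_{t<\tau}\eta_t\big(v_t^p-P'(p_t)\big)=\alpha\zeta_1H_\tau+\sum_{t<\tau}\eta_t(b_t^p+e_t^p).$$

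By Lemmas 1–3, the last sum has expected absolute value $\lesssim H\sqrt{\beta+1/K}$. By Markov's inequality, the sign of $Y$ fails to equal $\zeta_1$ with probability at most $C_1\sqrt{\beta+1/K}/\alpha$, for a universal $C_1$.

Choose $\alpha=4C_1\sqrt{\beta+1/K}$, $\theta_0=2\alpha/\sigma$ and $A=\alpha/\theta$. For small $c_0$ and large $C_0$, these satisfy all the constraints. Lemma 4 gives cost $\gtrsim\min\{n,s/(\beta+1/K)\}\ge\frac12\min\{N,sK\}$. □

Our main construction hides many signs along a valley. The components differ only along the diagonal $(1,1)$, which points partly across the valley. Lemma 2 therefore controls the noise created by estimating their mean.

**Theorem 3.** *Let $M$ be an integer with $1\le M\le c_1K/\nu$, and put $q=K/M$. The cost of the method is*

$$\Omega\big(K\min\{N/q,\ q^2,\ q/\beta,\ s\}\big).$$

*Proof.* **The instance.** Set

$$g=\sqrt{\frac K{48H}}\le1,\qquad U=gH=\sqrt{\frac{KH}{48}},\qquad\ell=\frac U{32\pi M}.$$

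By Lemma 1,

$$U\ell\asymp qH,\qquad\ell/g\ge\ell\gtrsim q.\tag{6}$$

The cells $J_k=[2\pi\ell(k-1),2\pi\ell k)$, for $k=1,\dots,M$, partition $[0,U/16)$. Let

$$h_k(r)=\ell\big(1-\cos(r/\ell)\big)\mathbf 1_{J_k}(r).$$

Define $G$ by $G(0)=0$, with $G'(u)=-g$ for $u\le U$ and $G'(u)=\min\{0,-g+(u-U)/2\}$ for $u>U$. The components are

$$f_i(u,p)=G(u)+P(p)+A\sum_{k=1}^M\xi_{ik}h_k(u+p),\tag{7}$$

where the parameters will be chosen so that

$$0<A\le\tfrac14\min\{\ell,\sigma\},\qquad A\theta=\alpha g,\qquad\alpha\le\tfrac12.\tag{8}$$

We check that this instance belongs to the class.

- The function $G(u)+P(p)$ is $\frac12$-smooth. Each $h_k'$ vanishes at the cell boundaries, so the last term of Eq. 7 is $2A/\ell$-smooth, and $2A/\ell\le\frac12$.
- The gap is at most $gU+g^2+2\alpha g\ell\le K/24+1\le K$.
- The variance is at most $2A^2\le\sigma^2$.
- On $\mathcal F^{\rm bd}$, we have $\|\nabla f_i\|\le1+\sigma/2+\sqrt2A\le\sigma$.

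Each IFO call depends on at most one entry of $\xi$. Writing $r=u+p$, we have

$$\partial_uf=G'(u)+\alpha g\sum_k\zeta_kh_k'(r),\qquad\partial_pf=P'(p)+\alpha g\sum_k\zeta_kh_k'(r).\tag{9}$$

In particular, $|\partial_uf|\le3g/2$ everywhere, and $\partial_uf\le-g/2$ when $u\le U$.

Fix the table $\xi$ for now. Lemma 2 gives $V_p\lesssim H$. The vector $w=(1,-1)/\sqrt2$ is a common direction, and $e_t^u=e_t^p+\sqrt2\langle w,e_t\rangle$. Hence $V_u\le2V_p+4\nu H\lesssim\nu H$. In the notation of Lemma 3,

$$R_p\lesssim U\sqrt{\beta+1/q},\qquad R_u\lesssim U\sqrt{\beta+\nu/q}.\tag{10}$$

**The path passes every cell.** Let $Z_t=\sum_{j<t}\eta_j(b_j^u+e_j^u)$, so that

$$u_t=-\sum_{j<t}\eta_j\partial_uf(x_j)-Z_t.$$

Doob's inequality gives $\mathbb E\max_{t\le\tau}|Z_t|\le\sqrt{\beta KH}+2\sqrt{V_u}\le2R_u$. The event $\mathcal A=\{\max_{t\le\tau}|Z_t|\le U/16\}$ therefore satisfies

$$\Pr(\mathcal A^c)\lesssim\sqrt{\beta+\nu/q}.\tag{11}$$

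On $\mathcal A$, we have $u_t\le3U/4+U/16<U$ for all $t\le\tau$. Consequently $u_\tau\ge gH_\tau/2-U/16\ge U/16$.

**The path spends enough time in most cells.** Let $\omega_k=|h_k'|$, and define

$$I_k=\sum_{t<\tau}\eta_t\omega_k(r_t),\qquad\Phi_k(u)=\int_0^u\omega_k(y)\,dy.$$

On $\mathcal A$, $\Phi_k(u_\tau)=4\ell$ for every $k$. Since the cells are disjoint,

$$\sum_k\omega_k\le1,\qquad\sum_k|\omega_k(y)-\omega_k(y')|\le\min\{2,|y-y'|/\ell\}.\tag{12}$$

Now put $\delta_t=u_{t+1}-u_t$. Telescoping $\Phi_k(u_t)$ and using $|\partial_uf|\le3g/2$ gives

$$\Phi_k(u_\tau)\le\tfrac32gI_k+D_k,\tag{13}$$

where

$$\begin{aligned}D_k={}&\sum_{t<\tau}\big|\Phi_k(u_{t+1})-\Phi_k(u_t)-\omega_k(u_t)\delta_t\big|\\&+\Big|\sum_{t<\tau}\eta_t\omega_k(u_t)(b_t^u+e_t^u)\Big|+\tfrac32g\sum_{t<\tau}\eta_t|\omega_k(u_t)-\omega_k(r_t)|.\end{aligned}$$

We sum each of these three terms over $k$ and take expectations.

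- By Eq. 12, the first is at most $\frac1{2\ell}\sum_{t<\tau}\mathbb E\delta_t^2\le\frac1{2\ell}\big(\frac92g^2H+2\beta K+V_u\big)\lesssim\nu H/\ell$.
- By Lemma 3, the second is at most $R_u$.
- For the third, note that $r_t-u_t=p_t$ and $\min\{2,|p|/\ell\}\le2|\bar p|/\min\{\ell,\sigma\}$. Lemma 2 gives $\sum_t\eta_t\mathbb E|\bar p_t|\le4H$. The third term is thus at most $12U/\min\{\ell,\sigma\}$.

Apply Markov's inequality, using $M\ell=U/(32\pi)$, Eqs. 6 and 10, and $1\le\nu\le q$. We obtain

$$\frac1M\sum_k\Pr(D_k>\ell)\lesssim\sqrt{\beta+\nu/q}+\frac1\sigma.\tag{14}$$

On $\mathcal A\cap\{D_k\le\ell\}$, Eq. 13 gives $I_k\ge2\ell/g$.

**The estimates reveal the signs.** With $\operatorname{sgn}0=0$, define

$$Y_k=\sum_{t<\tau}\eta_t\operatorname{sgn}\big(h_k'(r_t)\big)\big(v_t^p-P'(p_t)\big).$$

This can be computed from the run without further calls. By Eq. 9 and Lemma 3,

$$Y_k=\alpha g\zeta_kI_k+E_k,\qquad\sum_k\mathbb E|E_k|\le R_p.$$

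Let $\hat\zeta_k$ be the sign of $Y_k$, breaking ties arbitrarily. It is correct whenever $I_k\ge2\ell/g$ and $|E_k|<2\alpha\ell$. Combining Markov's inequality with Eqs. 10, 11 and 14 gives a universal $C_2$ such that

$$\frac1M\sum_k\Pr(\hat\zeta_k\ne\zeta_k)\le C_2\Big(\frac{\sqrt{\beta+1/q}}\alpha+\sqrt{\beta+\nu/q}+\frac1\sigma\Big).\tag{15}$$

This holds for every table, and hence for the random table.

**Choice of parameters.** Take

$$\alpha=8C_2\sqrt{\beta+1/q},\qquad\theta_0=\frac{4\alpha g}{\min\{\ell,\sigma\}},\qquad A=\frac{\alpha g}\theta.$$

By Eq. 6, $\theta_0\lesssim\sqrt{\beta+1/q}/\min\{q,\sigma\}$. Recall that $\beta\le c_0$, $1/q\le\nu/q\le c_1$ and $\sigma^2\ge C_0$. For sufficiently small $c_0,c_1$ and large $C_0$, we have $\theta_0\le1/8$, Eq. 8 holds, and the right side of Eq. 15 is at most $1/4$. By Lemma 4, the cost is at least a constant times

$$\frac Kq\min\Big\{n,\frac{\min\{q^2,s\}}{\beta+1/q}\Big\}\ge\frac K2\min\Big\{\frac nq,\ \frac s{\beta q},\ q^2,\ \frac q\beta,\ s\Big\}.$$

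The minimum of the first two entries is $N/q$. □

### 4.3 The combined trade-off between bias and cost

Optimizing the number of cells gives our main result.

**Theorem 4.** *There are universal constants $c_0,C_0>0$ with the following property. Let $n,K,s\ge C_0$, $0\le\beta\le c_0$ and $1\le\nu\le N^{1/3}$. On each of $\mathcal F^{\rm var}$ and $\mathcal F^{\rm bd}$, the least cost of an $\varepsilon$-accurate method with bias level $\beta$ and idle noise level $\nu$ is*

$$\Theta\Big(\min\Big\{sK,\ \ n+n^{2/3}K,\ \ N+\sqrt{N/\beta}\,K\Big\}\Big).$$

*The upper bound holds in every dimension, and the lower bound holds already for $d=2$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let

$$\Lambda=\min\{N^{2/3},\sqrt{N/\beta}\},\qquad q_*=N/\Lambda=\max\{N^{1/3},\sqrt{N\beta}\}\ge\nu.$$

If $c_1K\ge q_*$, apply Theorem 3 with $M=\lfloor c_1K/q_*\rfloor$. Then $q_*\le q\le2q_*/c_1$, so $N/q$, $q^2$ and $q/\beta$ are all $\gtrsim\Lambda$. The cost is therefore $\gtrsim K\min\{\Lambda,s\}$. If $c_1K<q_*$, then $K\Lambda<N/c_1$, and Theorem 2 gives the same conclusion.

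Combining this with Theorem 2, the cost is $\gtrsim\min\{sK,N+K\Lambda\}$. If $N=n$, this expression equals $\Gamma$. If $N=s/\beta$, then

$$N^{2/3}=s^{1/3}\big(\sqrt{N/\beta}\big)^{2/3}\ge\min\{s,\sqrt{N/\beta}\},$$

so the expression is again at least $\Gamma$. □

**Corollary 1.** *Under the conditions of Theorem 4, the optimal cost is as follows.*

*(a) For unbiased estimators, it is*

$$\Theta\Big(\min\Big\{\frac{L\Delta\sigma^2}{\varepsilon^2},\ n+\frac{n^{2/3}L\Delta}\varepsilon\Big\}\Big).$$

*(b) If $s\ge n$, it is $\Theta\big(n+K\min\{n^{2/3},\sqrt{n/\beta}\}\big)$.*

*(c) If $n\ge sK$, it is $\Theta\big(\min\{sK,(s+\sqrt s\,K)/\beta\}\big)$.*

Part (c) describes data sets too large for a full pass. There, improving on SGD by more than a constant factor requires $\beta\gg\sqrt\varepsilon/\sigma+1/K$.

## 5 Application

**Weighted SVRG.** After a scalar is absorbed into the learning rate, the two estimators of Bi and Gunn [2019] are

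$$\begin{aligned}v_t^{\rm unb}&=\nabla f_{i_t}(x_t)-\tfrac\lambda{1-\lambda}\big(\nabla f_{i_t}(\tilde x)-\nabla f(\tilde x)\big),\\v_t^{\rm bias}&=\tfrac{1-\lambda}\lambda\big(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde x)\big)+\nabla f(\tilde x).\end{aligned}$$

Both have idle noise level zero. On $\mathcal F^{\rm bd}$ they are bounded by $3\sigma$ for $0\le\lambda\le1/2$ and $1/2\le\lambda\le1$, respectively. These ranges contain the recommended weights.

With a constant learning rate, our output is the uniformly random iterate of Reddi *et al.* [2016], whose analysis Bi and Gunn adapt. Corollary 1(a) shows that no tuning of $v_t^{\rm unb}$ improves on the better of SGD and SVRG. Theorem 4 also covers any rule for switching between the two estimators, as long as the resulting bias level is at most $c_0$. In that range, the stated complexity $\mathcal O(\min\{1/\varepsilon^2,n^{1/5}/\varepsilon\})$ is unattainable by these estimators or by any others in our model. One of the three estimators in Theorem 1 is always optimal, so integrating them can improve only constants.

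**Rare corrections.** The following example explains two features of the model. Let $\hat v_t$ be the SPIDER estimator of Theorem 1 with $\beta=1$ and no projection. For $0<\delta<1$, let $\chi_t$ be independent Bernoulli variables with mean $\delta/T$, and use

$$v_t=\hat v_t+\frac{T\chi_t}\delta\big(\nabla f(x_t)-\hat v_t\big).$$

This estimator is unbiased and is exact along common directions. The full gradient is needed only when $\chi_t=1$, so the extra expected cost is $\delta n$.

With probability at least $1-\delta$, the run coincides with that of SPIDER. It therefore returns a point with $\|\nabla f\|^2\le4\varepsilon$ with probability at least $3/4-\delta$, at cost $\mathcal O(n+\sqrt nK)$. On instances with $\sigma$-bounded gradients, it also satisfies $\mathbb E\|\nabla f(x_a)\|^2\le\varepsilon+\delta\sigma^2$. Thus Theorem 4 would fail for a constant-probability criterion. It would also fail on $\mathcal F^{\rm bd}$ if arbitrarily large estimates were allowed.

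## 6 Discussion

We determined how the cost of nonconvex finite-sum optimization depends on the bias of the gradient estimator. The result confirms the premise of Bi and Gunn that unbiased estimation is more expensive, and it bounds the possible gain. When the variance bound is large, bias starts to help at level $n^{-1/3}$ and lowers the exponent of $n$ from $2/3$ to $1/2$ as it grows to a constant.

The lower bound concerns preset learning rates of at most $1/L$, the random output of Alg. 1, and bias levels of at most $c_0$. At level $c_0$ the upper bound already has the SPIDER rate. The idle noise condition is used only to bound $V_u$ in Theorem 3, where it prevents a method from skipping cells through large random jumps of its own making. We do not know whether this condition can be removed.
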